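# Hitting Times Determine the Complexity of Push-Sum Based Decentralized Optimization over Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Push (SGP) trains a model over a directed network with a column-stochastic mixing matrix $P$. Its known guarantees are upper bounds in terms of the imbalance $\delta$, the spectral gap $1-\lambda$, and further constants that depend on $P$. We determine the cost of each individual network. Let $\mathcal H(P)$ be the centered cut norm of the matrix of mean hitting times of $P$. For convex $G$-Lipschitz losses with a minimizer within distance $R$, and for $T$ beyond an explicit burn-in, the optimal worst-case error of SGP after $T$ rounds is of order
$$GR\sqrt{\mathcal H(P)/T}.$$
The constants are absolute for every doubly stochastic matrix and every lazy column-stochastic matrix. One instance gives the lower bound for all nonincreasing step sizes bounded by $R/G$ and all ways of averaging the iterates. For smooth losses with exact gradients we obtain a matching $T^{-2/3}$ rate for each network. Two consequences follow. First, $1/(\delta(1-\lambda))$ is the worst-case network factor up to an absolute constant, although it can be far too large for a given network. Second, when the weights can be chosen, degree balance does not decide whether Push-Sum is needed. On an undirected binary tree with $m$ nodes, SGP achieves the network factor $O(\log^2 m)$, whereas decentralized SGD has factor $\Omega(m)$ for every doubly stochastic matrix.

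## 1 Introduction

In decentralized learning, $m$ nodes minimize the average of their local risks by alternating gradient steps with messages to their neighbors. Decentralized SGD (D-SGD) requires doubly stochastic mixing weights, which are hard to arrange when links are one-way. Push-Sum (Kempe et al., 2003) needs only column-stochastic weights. Combining it with gradient steps gives subgradient-push (Nedić and Olshevsky, 2015) and its stochastic form SGP (Assran et al., 2019).

Y. Liang et al. (2026) bound the optimization error and excess risk of SGP through the factor $1/(\delta(1-\lambda))$. Here $\delta$ is the smallest stationary probability of $P$ and $\lambda$ is its second largest eigenvalue modulus. They ask **(i)** when the Push-Sum correction is needed, and **(ii)** how a directed topology affects learning. Their bounds carry a further constant that depends on $P$, and they come without lower bounds. They therefore cannot show that one network or one choice of weights is better than another. Such comparisons require the true error of SGP on each network.

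We find this error up to constants. The usual analysis bounds the disagreement between nodes in every round, which brings in the mixing rate. For convex losses, only the disagreement between the nodes' *time averages* matters. That disagreement solves a Poisson equation whose solution is given by hitting times (Lemma 5). Conversely, this displacement can be used to hide the descent direction from all nodes until the step size is too small to make progress (Lemma 18).

**Our Contributions**

**Table 1.** Network factor multiplying $\epsilon^{-2}$ in the number of rounds needed for error $\epsilon$ on convex losses. Here $\sigma_2$ is the second singular value, $C_P$ depends on $P$, and $a$ is defined in Subsection 3.2.

| Result | Matrices | Upper bound | Lower bound for each matrix |
|---|---|---|---|
| Nedić et al. (2018) | doubly stochastic | $1/(1-\sigma_2)$ | none |
| Y. Liang et al. (2026) | column-stochastic | $C_P/(\delta(1-\lambda))$ | none |
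| Corollary 12 | column-stochastic | $\mathcal H(P)$ | $a^4\,\mathcal H(P)$ |

- **The rate of each network.** The optimal worst-case error of SGP is of order $GR\sqrt{\mathcal H(P)/T}$. This covers the optimization error and the excess risk of one-pass training. It includes D-SGD as a special case.
- **Smooth losses.** With exact gradients, an $\ell_2$ version of the same norm determines the rate (Theorem 13).
- **The price of imbalance and mixing.** Every $P$ satisfies $\mathcal H(P)\le 1/(\delta(1-\lambda))$. This is tight up to a factor 81 for all $m$, $\delta$ and $\lambda$ (Theorem 15).
- **When Push-Sum is needed.** Its gain over D-SGD on the same graph is limited by the *largest* stationary probability. Every digraph of diameter $D$ has weights with $\mathcal H\le4D^2$, whereas a vertex bottleneck slows down all doubly stochastic weights (Theorem 16).

## 2 Related work

**Decentralized Learning over Directed Graphs.** Nedić and Olshevsky (2015) proved an $O(\log T/\sqrt T)$ rate for subgradient-push. Lin and Liu (2022) removed the logarithm by viewing Push-Sum as row-stochastic averaging. We use this view together with the standard weighted quadratic potential for such averaging (Touri and Nedić, 2014). L. Liang et al. (2023) give non-convex lower bounds over a class of algorithms, for the worst matrix with a given gap and skewness. Nguyen and He (2026) design SGP weights by minimizing an upper bound.

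**Dependence on the Topology.** Duchi et al. (2012) show that the worst node of distributed dual averaging needs $\Omega(1/(1-\sigma_2))$ rounds to reach a fixed accuracy. Olshevsky (2020) shows that network dependence persists under the step size $1/\sqrt t$ on one family of graphs. Jakovetić et al. (2014) prove an $\Omega(T^{-2/3})$ bound for smooth losses on two nodes with polynomial step sizes. Colla and Hendrickx (2021) compute worst cases numerically for a given matrix, horizon and step size. For smooth D-SGD, Takezawa et al. (2026) bound the noise term using all eigenvalues, and Versini et al. (2026) expand the stationary bias using the pseudoinverse of $I-P$. To our knowledge, no earlier result gives matching rates for each mixing matrix in our setting, even for symmetric matrices.

Our applications draw on Markov chain theory. Mehta and Schulman (2020) showed that the eigenvalues of a nonsymmetric matrix can hide a bottleneck. Roch (2005) showed that vertex bottlenecks obstruct fast mixing to the uniform distribution. Olesker-Taylor and Zanetti (2021) avoid this obstruction on undirected graphs by perturbing the stationary distribution, and obtain relaxation time $O(D^2)$. Theorem 16(ii) adapts their idea to digraphs.

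## 3 Preliminaries

This section introduces the learning problem, the network parameters, the algorithm and the error measure.

### 3.1 Problem Formulation

There are $m\ge2$ nodes, and node $i$ has a data distribution $\mathcal D_i$. The goal is to minimize
$$F(w)=\frac1m\sum_{i=1}^mF_i(w),\qquad F_i(w)=\mathbb E_{\xi\sim\mathcal D_i}f(w;\xi),\qquad w\in\mathbb R^d .$$
In each round, node $i$ draws a sample from $\mathcal D_i$ independently of the past. If $\mathcal D_i$ is the empirical distribution of a local dataset, then $F-\min F$ is the optimization error of multi-pass training. If $\mathcal D_i$ is the population distribution, it is the excess risk of one-pass training.

### 3.2 Communication Topology and Hitting Times

A *mixing matrix* on a strongly connected digraph $\mathcal G$ is a primitive column-stochastic matrix $P$ such that $P_{ij}>0$ only if $i=j$ or $j\to i$ is a link. It is *lazy* if all $P_{ii}\ge1/2$. Let $\pi$ be its stationary distribution, $\delta=\min_i\pi_i$ and $\pi_{\max}=\max_i\pi_i$. Let $\lambda$ be the largest modulus of an eigenvalue other than 1. Write $\Pi=\operatorname{diag}(\pi)$, $J=\mathbf 1\mathbf 1^\top$ and $C=I-J/m$.

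Consider the random walk that moves from $j$ to $i$ with probability $P_{ij}$. Let $H_{ij}$ be its mean time to reach $i$ from $j$, with $H_{ii}=0$. The mean return time to $i$ is $1/\pi_i$, so $M=H+\Pi^{-1}$ is the mean first-passage matrix (Kemeny and Snell, 1960).

**Definition 1 (Hitting-Time Norm).** Let $\mathcal B=\{x\in[-1,1]^m:\mathbf 1^\top x=0\}$. Define
$$\mathcal H=\mathcal H(P)=\frac1{m^2}\max_{x,y\in\mathcal B}x^\top Hy .$$
We also use
$$\mathcal M=\frac1{m^2}\max_{x,y\in\mathcal B}x^\top My,\qquad \mathcal M_2=\frac1{m^{3/2}}\max_{y\in\mathcal B}\|CMy\|_2,\qquad \chi=\frac1{m^2}\sum_i\frac1{\pi_i}.$$

Up to a factor 4, $m^2\mathcal H$ is the $\infty\to1$ norm of $CHC$. A semidefinite program therefore computes it within a constant factor (Alon and Naor, 2006).

Two more parameters enter only the constants and the burn-in. The first is
$$a=\max\{\min_iP_{ii},\ m\delta\}\in(0,1].$$
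It equals 1 for doubly stochastic matrices and is at least $1/2$ for lazy ones. If nodes split their mass equally between themselves and at most $k$ out-neighbors, then $a\ge1/(k+1)$. The second is $K=\tau/\delta$, where $\tau$ is the least $t\ge1$ with $|(P^t)_{ij}/\pi_i-1|\le1/2$ for all $i,j$.

Matrices act on arrays of $m$ vectors through the node index.

**Lemma 2 (Properties of Hitting Times).** We have
$$M=J+HP,\qquad H(I-P)=J-\Pi^{-1}.\tag{1}$$
If $\mathbf 1^\top y=0$ and $\phi=\frac1mMy+c\mathbf 1$ for some $c$, then
$$P(m\Pi\phi-y)=m\Pi\phi.\tag{2}$$
For Euclidean vectors $g_1,\dots,g_m$ of norm at most 1,
$$\sum_i\|(CMCg)_i\|\le8m^2\mathcal M,\qquad \sum_i\|(CMCg)_i\|^2\le8m^3\mathcal M_2^2.\tag{3}$$

**Lemma 3 (Comparison of Parameters).** We have $|\mathcal H-\mathcal M|\le\chi$, $\ 1\le\chi\le3\mathcal H$, and $\chi\le192(1+\mathcal M)/a^2$.

*Proof.* See Appendices B.1 and B.2.

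### 3.3 Algorithm: Stochastic Gradient Push (SGP)

SGP starts from $w_i^{(0)}=0$ and $u_i^{(0)}=1$ and iterates
$$z_i^{(t)}=w_i^{(t)}/u_i^{(t)},\qquad w^{(t+1)}=P\big(w^{(t)}-\gamma_tg^{(t)}\big),\qquad u^{(t+1)}=Pu^{(t)},\tag{4}$$
where $g_i^{(t)}$ is a subgradient of $f(\cdot\,;\xi_i^{(t)})$ at $z_i^{(t)}$. If $P$ is doubly stochastic, then $u^{(t)}=\mathbf 1$ and (4) is D-SGD. A hat denotes the time average over $t=0,\dots,T-1$.

**Lemma 4 (Energy Inequality).** Suppose $\Delta^{(t+1)}=P(\Delta^{(t)}-\gamma d^{(t)})$, and let $V_t=\frac1m\sum_i\|\Delta_i^{(t)}\|^2/u_i^{(t)}$. Then
$$V_{t+1}\le V_t-\frac{2\gamma}m\sum_i\Big\langle d_i^{(t)},\frac{\Delta_i^{(t)}}{u_i^{(t)}}\Big\rangle+\frac{\gamma^2}m\sum_i\frac{\|d_i^{(t)}\|^2}{u_i^{(t)}}.$$

**Lemma 5 (Time-Averaged Consistency of Push-Sum).** Suppose $\gamma_t=\gamma$ and $\|g_i^{(t)}\|\le G$. Let $\omega=\frac1m\sum_j\|w_j^{(T)}\|$. Then there is an array $\rho$ with
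$$C\hat z=\frac\gamma m\,CMC\,\hat g+C\rho,\qquad \max_i\|\rho_i\|\le\frac{2K\omega+2\gamma GK^2}{T}.$$

*Proof.* See Appendices B.4 and B.5.

### 3.4 Error Measure

**Definition 6 (Admissible Runs).** A schedule is *admissible* if $R/G\ge\gamma_0\ge\dots\ge\gamma_{T-1}\ge0$. An output $(o_1,\dots,o_m)$ is *admissible* if each $o_j$ lies in the convex hull of all $z_i^{(t)}$ with $i\le m$ and $t\le T$. Its error is
$$\frac1m\sum_j\mathbb EF(o_j)-\min F.$$

Admissible outputs include last iterates and local time averages. They also include weighted averages of the network means $\frac1m\sum_iw_i^{(t)}$, as used by Y. Liang et al. (2026), because $\sum_iu_i^{(t)}=m$.

## 4 Theoretical Analysis

Subsection 4.1 lists the assumptions. Subsections 4.2 and 4.3 give the matching bounds, and Subsection 4.4 applies them to questions (i) and (ii). Full proofs are in Appendix C.

### 4.1 Basic Assumptions

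**Assumption 7 (Convex and $G$-Lipschitz).** Each $f(\cdot\,;\xi)$ is convex and $G$-Lipschitz on $\mathbb R^d$.

**Assumption 8 (Bounded Minimizer).** $F$ has a minimizer $w^*$ with $\|w^*\|\le R$.

**Assumption 9 (Smoothness and Exact Gradients; Subsection 4.3 only).** Each $F_i$ is $L$-smooth, and $g_i^{(t)}=\nabla F_i(z_i^{(t)})$.

Let $\epsilon_T^*(P)$ be the infimum, over admissible schedules and output rules, of the worst-case error over all problems satisfying Assumptions 7 and 8, in any dimension. Define $\epsilon^*_{T,L}(P)$ in the same way with Assumption 9 added.

### 4.2 Results on Convex Case

**Theorem 10 (Upper Bound).** Under Assumptions 7 and 8, for every $P$, every $T$ and every constant step size $\gamma>0$,
$$\frac1m\sum_j\mathbb EF(\hat z_j)-\min F\le\frac{R^2}{\gamma T}+\gamma G^2\Big(66\,\mathcal H+\frac{21K^2}T\Big).$$

**Proof Sketch.** Lemma 4 bounds $\frac1m\sum_iF_i(\hat z_i)$ without a consensus estimate. Evaluating all $F_i$ at a common point then costs $G$ times the mean distance between time averages. By Lemma 5 and (3), this distance is $O(\gamma G\mathcal H)$ plus a boundary term. See Appendix C.1.

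**Theorem 11 (Lower Bound).** For every $P$ and every $T\ge10^4K^4$, there is a noiseless problem satisfying Assumptions 7 and 8 on which every admissible schedule and every admissible output have error at least
$$\frac{a^2}{23100}\,GR\sqrt{\frac{\mathcal H}T}.$$

**Proof Sketch.** The main instance has two coordinates $(p,q)$. Node $i$ has a constant slope $y_i$ in $p$, where $y$ attains $\mathcal M$. These slopes cancel in $F$, but by (2) they displace node $i$ to about $p=\gamma_t\phi_i$. Each node also has a hinge that pushes $q$ toward the optimum, and a displacement beyond $\eta\phi_i$ switches it off. While $\gamma_t\ge8\eta$, the hinges act only during transients. Once $\gamma_t<8\eta$, the steps are too short. See Appendix C.2.

**Corollary 12 (The Rate of Each Network).** For every $P$ and every $T\ge10^4K^4$,
$$\frac{a^2}{23100}\,GR\sqrt{\frac{\mathcal H(P)}T}\ \le\ \epsilon_T^*(P)\ \le\ 23\,GR\sqrt{\frac{\mathcal H(P)}T}.$$
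The upper bound holds already for $T\ge K^2$.

*Proof.* The lower bound is Theorem 11. If $T\ge K^2$, then $21K^2/T\le63\mathcal H$ by Lemma 3. Take $\gamma=R/(12G\sqrt{\mathcal HT})\le R/G$ in Theorem 10. ∎

**Remark.** **(i) Iteration and sample complexity.** When $a$ is bounded below, a small error $\epsilon$ takes $\Theta(\mathcal HG^2R^2/\epsilon^2)$ rounds. One pass over $n\ge10^4K^4$ samples per node has optimal worst-case excess risk $\Theta(GR\sqrt{\mathcal H/n})$. The hard distributions are point masses, so the lower bound also applies to the excess risk for any sample size and any number of passes. **(ii) Step sizes.** The hard instance does not depend on the schedule. Decay, early stopping and tuning on the instance therefore cannot improve the order of the rate. Schedules that pause for many rounds between gradient steps amount to multi-round gossip and are not covered.

### 4.3 Results on Smooth Case

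**Theorem 13 (Smooth Losses).** Fix $G,R,L>0$ and any $P$ with $\mathcal M_2>0$. Let
$$E_T=\big(LG^2R^4\mathcal M_2^2/T^2\big)^{1/3}.$$
For all sufficiently large $T$,
$$E_T/300\ \le\ \epsilon^*_{T,L}(P)\ \le\ 34\,E_T.$$

*Proof.* See Appendix C.3.

**Remark.** A small error $\epsilon$ thus takes $\Theta(\mathcal M_2\sqrt L\,GR^2\epsilon^{-3/2})$ rounds, with no condition on $a$. A displacement now costs its square, so the $\ell_2$ norm replaces the $\ell_1$ norm.

### 4.4 Discussion on the Impact of Topology

The stationary *flow* on a link $j\to i$ is $Q_{ij}=P_{ij}\pi_j$, for $i\ne j$. The flows determine the Laplacian $\mathcal L=(I-P)\Pi$, whose row and column sums vanish. Let $\mathcal L^+$ invert $\mathcal L$ on $\mathbf 1^\perp$ and vanish on $\mathbf 1$. Write $Q(A)$ for the total flow leaving a set $A$ of nodes.

**Proposition 14 (Flows and Bottlenecks).** We have $CHC=-\mathcal L^+$. Hence $\mathcal H$ depends only on the flows, and multiplying all flows by $c$ divides $\mathcal H$ by $c$. If $|A|=\alpha m$ with $0<\alpha<1$, then
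$$\mathcal H\ge\frac{\alpha^2(1-\alpha)^2}{4Q(A)}.$$

**Theorem 15 (Price of Imbalance and Mixing).** Every $P$ satisfies $\mathcal H\le\frac1{\delta(1-\lambda)}$. Conversely, for all $m\ge2$, $\delta\in(0,1/m]$ and $\lambda\in[0,1)$, some $P$ with exactly these parameters has $\min_iP_{ii}\ge\lambda$ and $\mathcal H\ge\frac1{81\,\delta(1-\lambda)}$.

**Theorem 16 (When Push-Sum Is Needed).** Let $\mathcal G$ be strongly connected with diameter $D$.

- **(i)** For every $P$ on $\mathcal G$, there is a doubly stochastic $W$ on $\mathcal G$ with $\mathcal H(W)=2m\pi_{\max}\mathcal H(P)$. There is also a lazy $P'$ on $\mathcal G$ with $\delta(P')\ge1/(2m)$ and $\mathcal H(P')=4\mathcal H(P)$.
- **(ii)** Some lazy $P$ on $\mathcal G$ has $\mathcal H(P)\le4D^2$.
- **(iii)** Suppose a set $A$ with $m/4\le|A|\le3m/4$ has only $k$ out-neighbors outside $A$. Then every doubly stochastic $W$ on $\mathcal G$ has $\mathcal H(W)\ge m/(114k)$.

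*Proof.* See Appendices C.4–C.6.

**Table 2.** Network factors, verified in Appendix C.7. In every row $a\ge1/3$, so $\mathcal H$ is the true factor in the number of rounds.

| Graph | Weights | $\mathcal H$ |
|---|---|---|
| Complete | uniform | $\Theta(1)$ |
| Directed ring | lazy walk | $\Theta(m)$ |
| Undirected ring | lazy walk | $\Theta(m^2)$ |
| Undirected star or binary tree | any doubly stochastic | $\Omega(m)$ |
| Undirected star | Theorem 16(ii) | $\Theta(1)$ |
| Undirected binary tree | Theorem 16(ii) | $O(\log^2m)$ |
| Directed ring with links from all nodes to node 1 | equal splitting | $\Omega(2^{m/2})$ |

**Remark.** **(i) What $\delta$ and $\lambda$ capture.** For $\lambda\ge1/2$, Theorem 15 and Corollary 12 show that the factor of Y. Liang et al. (2026) is the worst case up to absolute constants. It does not describe individual networks. Both rings have $1/(\delta(1-\lambda))=\Theta(m^3)$, yet the directed ring is faster by a factor of order $m$.

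**(ii) Balance is not the criterion.** The star and the tree are balanced, but Push-Sum is faster on them than every version of D-SGD, by factors $\Omega(m)$ and $\Omega(m/\log^2m)$. The last graph in Table 2 is unbalanced. On it, Push-Sum with the usual weights is exponentially slower than D-SGD restricted to the ring.

**(iii) The source of the gain.** With self-loops, doubly stochastic weights exist on every strongly connected digraph (Gharesifard and Cortés, 2012), although computing them takes coordination. They let at most $1/m$ of flow pass through each node. Push-Sum removes this limit, and by Theorem 16(i) it gains at most a factor $2m\pi_{\max}$ in $\mathcal H$.

## 5 Conclusion

The cut norm of the hitting-time matrix determines the worst-case error of SGP and D-SGD on convex Lipschitz losses. This gives the exact worst-case role of $\delta$ and $\lambda$, and shows where Push-Sum improves on doubly stochastic averaging.

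The burn-in and the numerical constants are not optimized, and the bounds in Corollary 12 separate when $a$ is small. We leave open the matching rates for smooth losses with gradient noise, for non-convex losses, and for time-varying networks.

# APPENDIX

## A Notations

| Symbol | Meaning |
|---|---|
| $r_i^{(t)}$ | relative weight $u_i^{(t)}/(m\pi_i)$ |
| $\tilde P$ | $\Pi^{-1}P\Pi$, which is row-stochastic with $\pi^\top\tilde P=\pi^\top$ |
| $\lVert v\rVert_\pi$ | $(\sum_i\pi_iv_i^2)^{1/2}$; by Jensen's inequality, $\tilde P$ does not increase it |
| $\operatorname{osc}(v)$ | $\max_iv_i-\min_iv_i$ |
| $v\circ v'$ | nodewise product |
| $e_i$ | $i$-th standard basis vector |

## B Technical Propositions and Lemmas

### B.1 Proof of Lemma 2

Conditioning on the first step gives $M_{ij}=1+\sum_kH_{ik}P_{kj}$. Together with $M=H+\Pi^{-1}$, this proves (1). Since $JP=J$, it follows that
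$$M(I-P)=H(I-P)P=J-\Pi^{-1}P.\tag{5}$$
The range of $I-P$ is $\mathbf 1^\perp$, so we may write $y=(I-P)v$. Then $\Pi My=(\mathbf 1^\top v)\pi-Pv$ by (5). As $(I-P)\pi=0$, we get $(I-P)m\Pi\phi=-Py$, which is (2).

We use Grothendieck's inequality with constant 2 (Krivine, 1979). For a real matrix $B$ and Euclidean vectors $h_i,g_j$ of norm at most 1,
$$\sum_{i,j}B_{ij}\langle h_i,g_j\rangle\le2\max_{s,s'\in[-1,1]^m}s^\top Bs'.$$
The matrix $C$ maps $[-1,1]^m$ into $2\mathcal B$. Taking $B=CMC$ and maximizing over $h$ gives the first bound in (3). Taking $B=(CMC)^\top CMC$ and $h=g$ gives the second. ∎

### B.2 Proof of Lemma 3

The first claim follows from $M-H=\Pi^{-1}$, and $\chi\ge1$ follows from Cauchy–Schwarz.

For $j\ne i$, a trip from $i$ to $j$ and back contains a return to $i$. Hence $H_{ij}+H_{ji}\ge1/\pi_i$ and $\sum_{i,j}H_{ij}\ge(m-1)m^2\chi/2$. Let $x\in\mathcal B$ be a uniformly random arrangement of $\lfloor m/2\rfloor$ entries $+1$, equally many entries $-1$, and one zero if $m$ is odd. Then
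$$m^2\mathcal H\ge\mathbb E[-x^\top Hx]=\frac{2\lfloor m/2\rfloor}{m(m-1)}\sum_{i,j}H_{ij}\ge\frac{m^2\chi}3.$$

It remains to prove the last claim. If $a=m\delta$, then $\chi\le1/a$. Otherwise all $P_{ii}\ge a$. Put $v_i=1/\pi_i$ and $\beta_i=\max_j|(CMC)_{ij}|$, with means $\bar v=m\chi$ and $\bar\beta$. Taking $g_j=e_j$ in (3) shows that $\bar\beta\le8m\mathcal M$. By (5),
$$v_iP_{ii}-v_kP_{ki}=(e_k-e_i)^\top M(I-P)e_i.$$
Both $e_k-e_i$ and $(I-P)e_i$ sum to zero, so $M$ may be replaced by $CMC$. Since $\|(I-P)e_i\|_1\le2$,
$$av_i\le v_kP_{ki}+2\beta_i+2\beta_k.\tag{6}$$

**Case 1: $m\ge8/a$.** Average (6) over all $i$ and over the $\lceil m/2\rceil$ indices $k$ with the smallest $v_k$. These satisfy $v_k\le2\bar v$, so $a\bar v\le4\bar v/m+6\bar\beta$. Hence $\chi\le96\mathcal M/a$.

**Case 2: $m<8/a$.** Fix $k$ with $v_k\le m$ and average (6) over $i$. Using $\beta_k\le m\bar\beta$, we get $a\bar v\le m+3m\bar\beta$. Hence $a\chi\le1+24m\mathcal M\le1+192\mathcal M/a$. ∎

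### B.3 Mixing Estimates

**Lemma 17.** The following hold.

- **(a)** $\pi_i\le u_i^{(t)}\le\pi_i/\delta$ for all $t$.
- **(b)** For $t\ge\tau$, both $|(P^t)_{ij}/\pi_i-1|$ and $|r_i^{(t)}-1|$ are at most $2^{-\lfloor t/\tau\rfloor}$.
- **(c)** $\sum_{t\ge0}(t+1)\|r^{(t)}-\mathbf 1\|_\infty\le2\delta K^2$.
- **(d)** $\operatorname{osc}(\tilde P^tv)\le2^{-\lfloor t/\tau\rfloor}\operatorname{osc}(v)$.
- **(e)** $0\le H_{ij}\le M_{ij}\le2K$.

*Proof.* (a) Apply $P^t$ to $\pi\le\mathbf 1\le\pi/\delta$.

(b) The quantity $\max_{i,j}|(P^t)_{ij}/\pi_i-1|$ is nonincreasing in $t$, because $P^{t+1}=P^tP$ averages columns. It is submultiplicative, because $P^{t+s}-\pi\mathbf 1^\top=(P^t-\pi\mathbf 1^\top)(P^s-\pi\mathbf 1^\top)$. Finally, $r_i^{(t)}$ is the mean of $(P^t)_{ij}/\pi_i$ over $j$.

(c) By (a), the terms with $t<\tau$ contribute at most $\tau^2/(m\delta)$. By (b), the others contribute at most $\tau^2\sum_{k\ge1}(k+1)2^{-k}=3\tau^2$. The total is at most $4\tau^2/(m\delta)\le2\delta K^2$.

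(d) This follows from $(\tilde P^\tau)_{ij}\ge\pi_j/2$.

(e) Whatever its past, the walk is at $i$ after the next $\tau$ steps with probability at least $\delta/2$. ∎

### B.4 Proof of Lemma 4

Let $v=\Delta^{(t)}-\gamma d^{(t)}$. By Cauchy–Schwarz,
$$\frac{\|\sum_jP_{ij}v_j\|^2}{\sum_jP_{ij}u_j^{(t)}}\le\sum_jP_{ij}\frac{\|v_j\|^2}{u_j^{(t)}}.$$
Sum over $i$, use $\sum_iP_{ij}=1$, and expand the squares. ∎

### B.5 Proof of Lemma 5

Averaging (4) over time gives $(I-P)\hat w=-w^{(T)}/T-\gamma P\hat g$. Multiplying by $J$ shows that $\gamma J\hat g=-Jw^{(T)}/T$. Multiplying instead by $-CH/m$ and using (1) gives
$$C(m\Pi)^{-1}\hat w=\frac{CHw^{(T)}}{mT}+\frac\gamma mCM\hat g.$$
Now substitute $(m\Pi)^{-1}w^{(t)}=r^{(t)}\circ z^{(t)}$ and $\hat g=C\hat g+J\hat g/m$. This gives the identity with
$$\rho=\frac1{mT}\Big(H-\frac{MJ}m\Big)w^{(T)}+\frac1T\sum_{t<T}(\mathbf 1-r^{(t)})\circ z^{(t)}.$$
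By Lemma 17(e), the entries of $H-MJ/m$ lie in $[-2K,2K]$. The first term therefore has norm at most $2K\omega/T$ at each node. Moreover $\|w_i^{(t)}\|\le\gamma G\sum_{k=1}^tu_i^{(k)}$, so $\|z_i^{(t)}\|\le\gamma Gt/\delta$ by Lemma 17(a). Lemma 17(c) bounds the second term by $2\gamma GK^2/T$. ∎

### B.6 The Stalling Lemma

Let $y\in\mathcal B$ and $\phi=\frac1mMy+c\mathbf 1$, where $\min_i\phi_i\le0\le\max_i\phi_i$. Since $|(My)_i|=|\sum_j(M_{ij}-K)y_j|\le mK$, we have $\|\phi\|_\infty\le\operatorname{osc}(\phi)\le2K$. Let $x\in\mathcal B$ satisfy
$$b_i:=x_i\phi_i\ge\frac{x_i^2}{m\pi_i}\quad\text{for all }i,\tag{7}$$
and put $\bar b=\frac1m\sum_ib_i$. Note that $0\le b_i\le2K$. Let each $\psi_i:\mathbb R\to[0,\infty)$ be convex, 1-Lipschitz and zero on $(-\infty,0]$. For $\eta>0$, give node $i$ the deterministic loss
$$F_i(p,q)=y_ip+\psi_i\big(\eta b_i(1-q)-x_ip\big).\tag{8}$$
Then $F\ge0=F(0,1)$, and each $F_i$ is 3-Lipschitz if $2K\eta\le1$.

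**Lemma 18 (Stalling).** Run SGP on (8) with any nonincreasing nonnegative step sizes, and write $z_i^{(t)}=(p_i^{(t)},q_i^{(t)})$. For all $i$ and all $t\le T$,
$$0\le q_i^{(t)}\le24\eta^2\bar b\,T+500K^2\eta\gamma_0.$$

*Proof.* Set $\gamma_T=0$. The subgradient at node $i$ is $(y_i-s_i^{(t)}x_i,\,-\eta s_i^{(t)}b_i)$ with $s_i^{(t)}\in[0,1]$. Hence $q_i^{(t)}\ge0$, and so
$$s_i^{(t)}>0\ \Longrightarrow\ x_ip_i^{(t)}\le\eta b_i.\tag{9}$$
Let $\sigma_t=\frac1m\sum_is_i^{(t)}b_i\in[0,\bar b]$. We bound $\sum_t\gamma_t\sigma_t$.

**Step 1: Deviation from the displaced equilibrium.** Put $v^{(t)}=r^{(t)}\circ p^{(t)}$ and $h^{(t)}=v^{(t)}-\gamma_t\phi$. The first coordinate of (4) reads
$$v^{(t+1)}=\tilde P\big(v^{(t)}-\gamma_t(m\Pi)^{-1}(y-s^{(t)}\circ x)\big),\qquad v^{(0)}=0.\tag{10}$$
By (2), $\tilde P(\phi-(m\Pi)^{-1}y)=\phi$. Therefore
$$h^{(t+1)}=\tilde P\big(h^{(t)}+\gamma_t(m\Pi)^{-1}(s^{(t)}\circ x)\big)+(\gamma_t-\gamma_{t+1})\phi.\tag{11}$$
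Define
$$\tilde\gamma_t=\frac1{2\tau}\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}\gamma_{\max(t-k,0)}.$$
The weights form a probability distribution on $k$ with mean at most $2\tau$. Also $\sum_{t<T}(\gamma_{\max(t-k,0)}-\gamma_t)\le k\gamma_0$. Hence
$$\tilde\gamma_t\ge\gamma_t,\qquad\sum_{t<T}(\tilde\gamma_t-\gamma_t)\le2\tau\gamma_0.\tag{12}$$
The entries of $(m\Pi)^{-1}(y-s^{(t)}\circ x)$ have modulus at most $2/(m\delta)\le1/\delta$. Unrolling (10) and using Lemma 17(d) gives $\operatorname{osc}(v^{(t)})\le4K\tilde\gamma_t$ and $\|v^{(t)}\|_\infty\le t\gamma_0/\delta$. With $N_t=\|h^{(t)}\|_\pi$, it follows that
$$N_t\le|h_i^{(t)}|+6K\tilde\gamma_t\ \text{ for every }i,\qquad N_t\le3K\gamma_0\ \text{ for }t\le\tau.\tag{13}$$

**Step 2: Under large steps, active hinges reduce the deviation.** Let $\mathcal I=\{t:\tau\le t<T,\ \gamma_t\ge8\eta\}$. This set is empty or an interval starting at $\tau$. Fix $t\in\mathcal I$ and omit the superscript $(t)$. If $s_i>0$, then (9) and $0<r_i\le2$ give $x_iv_i\le2\eta b_i\le\gamma_tb_i/4$. That is,
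$$x_ih_i\le-\tfrac34\gamma_tb_i.\tag{14}$$
By (7) and (14),
$$\big\|h+\gamma_t(m\Pi)^{-1}(s\circ x)\big\|_\pi^2\le N_t^2+\frac{\gamma_t}m\sum_is_i(2x_ih_i+\gamma_tb_i)\le N_t^2-\frac{2\gamma_t}{3m}\sum_is_i|x_ih_i|.$$
If $s_ix_i\ne0$, then (14) gives $|h_i|\ge\frac34\gamma_t|\phi_i|>0$. For such $i$, (13) and $|\phi_i|\le2K$ yield
$$\frac{|h_i|}{N_t}\ge\frac{\frac34\gamma_t|\phi_i|}{\frac34\gamma_t|\phi_i|+6K\tilde\gamma_t}\ge\frac{\gamma_t|\phi_i|}{10K\tilde\gamma_t}.$$
Take norms in (11) and use $\sqrt{N^2-Z}\le N-Z/(2N)$. We obtain
$$N_{t+1}\le N_t-\frac{\gamma_t^2\sigma_t}{30K\tilde\gamma_t}+2K(\gamma_t-\gamma_{t+1}).$$
This also holds when $N_t=0$, since then $s\circ x=0$ and $\sigma_t=0$. Summing over $\mathcal I$ and using (13),
$$\sum_{t\in\mathcal I}\frac{\gamma_t^2}{\tilde\gamma_t}\sigma_t\le150K^2\gamma_0.$$

**Step 3: Total progress.** For $t\in\mathcal I$, use $\gamma_t\le\gamma_t^2/\tilde\gamma_t+(\tilde\gamma_t-\gamma_t)$, (12) and $\sigma_t\le2K$. This gives $\sum_{t\in\mathcal I}\gamma_t\sigma_t\le150K^2\gamma_0+4K\tau\gamma_0$. The rounds $t<\tau$ contribute at most $2K\tau\gamma_0$. All remaining rounds have $\gamma_t<8\eta$. Since $\tau\le K/2$,
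$$\sum_{t<T}\gamma_t\sigma_t\le153K^2\gamma_0+8\eta\bar b\,T.\tag{15}$$
The second coordinate of (4) gives
$$q_i^{(t)}=\frac\eta{u_i^{(t)}}\sum_{k=1}^t\gamma_{t-k}\sum_j(P^k)_{ij}s_j^{(t-k)}b_j.$$
For $\tau\le k\le t$, Lemma 17(b) gives $(P^k)_{ij}/u_i^{(t)}\le3/m$. These terms total at most $3\eta$ times the bound (15). Each term with $k<\tau$ is at most $2K\eta\gamma_0u_i^{(k)}/u_i^{(t)}\le2K\eta\gamma_0/\delta$. Altogether, $q_i^{(t)}\le24\eta^2\bar bT+461K^2\eta\gamma_0$. ∎

## C Proof of Theorems

### C.1 Proof of Theorem 10

Apply Lemma 4 with $\Delta_i^{(t)}=w_i^{(t)}-u_i^{(t)}w^*$ and $d^{(t)}=g^{(t)}$. Then $V_0\le R^2$. Since $\sum_ju_j^{(T)}=m$, Cauchy–Schwarz gives $\omega\le R+\sqrt{V_T}$.

We have $1/u_i^{(t)}-1/(m\pi_i)=(1-r_i^{(t)})/u_i^{(t)}$. By Lemma 17(a) and (c),
$$\sum_{t<T}\frac1m\sum_i\frac1{u_i^{(t)}}\le T\chi+2K^2.$$
Convexity gives $\mathbb E\langle g_i^{(t)},z_i^{(t)}-w^*\rangle\ge\mathbb EF_i(z_i^{(t)})-F_i(w^*)$. Sum Lemma 4 over $t$ and apply Jensen's inequality to each $F_i$:
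$$\frac1m\sum_i\mathbb EF_i(\hat z_i)-F(w^*)\le\frac{R^2-\mathbb EV_T}{2\gamma T}+\gamma G^2\Big(\frac\chi2+\frac{K^2}T\Big).\tag{16}$$
On every sample path, Lipschitz continuity, Lemma 5 and (3) give
$$\begin{aligned}\frac1m\sum_jF(\hat z_j)-\frac1m\sum_iF_i(\hat z_i)&\le\frac G{m^2}\sum_{i,j}\|\hat z_i-\hat z_j\|\\&\le16\gamma G^2\mathcal M+\frac{4GK(R+\sqrt{V_T})+4\gamma G^2K^2}T\\&\le16\gamma G^2\mathcal M+\frac{R^2+V_T}{2\gamma T}+\frac{20\gamma G^2K^2}T.\end{aligned}$$
The last line uses $4GKs\le s^2/(2\gamma)+8\gamma G^2K^2$ twice. Take expectations and add (16), so that $\mathbb EV_T$ cancels. By Lemma 3, $\chi\le3\mathcal H$ and $\mathcal M\le4\mathcal H$, whence $\chi/2+16\mathcal M\le66\mathcal H$. ∎

### C.2 Proof of Theorem 11

By rescaling the variable and the loss, assume $R=1$ and $G=3$. Then $\gamma_0\le1/3$.

Let $y\in\mathcal B$ attain $\mathcal M$, and put $\phi=\frac1mMy+c\mathbf 1$. Let $x_i$ be $m\pi_i\phi_i$ clipped to $[-1,1]$. By the intermediate value theorem, we can choose $c$ so that $\sum_ix_i=0$. Then $x\in\mathcal B$, $\min_i\phi_i\le0\le\max_i\phi_i$, and (7) holds. For every $\theta\in[0,1]$,
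$$b_i=\min\{|\phi_i|,\,m\pi_i\phi_i^2\}\ge\theta|\phi_i|-\frac{\theta^2}{4m\pi_i}.$$
Also $\|\phi\|_1\ge\max_{x'\in\mathcal B}x'^\top\phi=m\mathcal M$. Hence $\bar b\ge\theta\mathcal M-\theta^2\chi/4$.

If $\mathcal M\ge1$, Lemma 3 gives $\chi\le384\mathcal M/a^2$ and $\mathcal H\le385\mathcal M/a^2$. The choice $\theta=a^2/192$ then gives $\bar b\ge a^2\mathcal M/384$. If $\mathcal M<1$, Lemma 3 gives $\mathcal H\le385/a^2$. In both cases,
$$\max\{1,\bar b\}\ge(a^2/385)^2\,\mathcal H.$$
Since $60\cdot385=23100$, it suffices to force an error of $\frac{GR}{60}\sqrt{\max\{1,\bar b\}/T}$.

**Case 1: $\bar b\ge1$.** Use (8) with $\psi_i(s)=\max\{s,0\}$ and $\eta=1/(10\sqrt{\bar bT})$. As $T\ge10^4K^4$, we have $\eta\le1/(1000K^2)$, so the losses are 3-Lipschitz. Lemma 18 gives $q_i^{(t)}\le0.24+1/6<1/2$. Every admissible output therefore has $q\le1/2$. Because $\sum_ix_i=\sum_iy_i=0$, any such point satisfies
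$$F(p,q)\ge\eta\bar b(1-q)\ge\frac1{20}\sqrt{\frac{\bar b}T}=\frac{GR}{60}\sqrt{\frac{\bar b}T},$$
while $\min F=F(0,1)=0$.

**Case 2: $\bar b<1$.** We use the classical construction of Nemirovski and Yudin (1983). Choose $c_1>\dots>c_{T+1}$ in $[\frac R{2\sqrt{T+1}},\frac R{\sqrt{T+1}}]$. Give every node the loss
$$G\max\Big\{0,\ \max_{k\le T+1}\big(c_k-\langle e_k,w\rangle\big)\Big\}$$
on $\mathbb R^{T+1}$. It vanishes at $(c_k)_k$, which has norm at most $R$. At a point supported on the first $t\le T$ coordinates, no piece with $k>t+1$ is active. By induction, every $z_i^{(t)}$ is supported on the first $t$ coordinates. Every admissible output thus has last coordinate zero, and its error is at least $Gc_{T+1}\ge GR/(60\sqrt T)$. ∎

### C.3 Proof of Theorem 13

Asymptotic notation refers to $T\to\infty$ with $P,G,R,L$ fixed. It is uniform over problems and admissible schedules.

**Upper bound.** Take the constant step size $\gamma=(R^2/(LG^2\mathcal M_2^2T))^{1/3}$, so that $E_T=R^2/(\gamma T)=L\gamma^2G^2\mathcal M_2^2$. For large $T$ it is admissible and at most $\delta/(2L)$.

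Let $g_i^*=\nabla F_i(w^*)$, so that $\sum_ig_i^*=0$. Put $\phi=\frac1mCMg^*$. By (3), $\frac1m\sum_i\|\phi_i\|^2\le8G^2\mathcal M_2^2$. Define
$$\tilde F_i(w)=F_i(w)-F_i(w^*)-\langle g_i^*,w-w^*\rangle\ge0.$$
The mean of the $\tilde F_i$ is $F-\min F$. By (2), applied coordinatewise, Lemma 4 holds with
$$\Delta_i^{(t)}=w_i^{(t)}-u_i^{(t)}w^*-\gamma m\pi_i\phi_i,\qquad d_i^{(t)}=\nabla\tilde F_i(z_i^{(t)}).$$
Here $\Delta_i/u_i=z_i-w^*-\gamma\phi_i/r_i$. Smooth convexity and Young's inequality give
$$\langle d_i,z_i-w^*\rangle\ge\tilde F_i(z_i)+\frac{\|d_i\|^2}{2L},\qquad\frac\gamma{r_i}\langle d_i,\phi_i\rangle\le\frac{\|d_i\|^2}{4L}+\frac{L\gamma^2\|\phi_i\|^2}{r_i^2}.$$
Since $\gamma/(2u_i^{(t)})\le1/(4L)$, we obtain
$$V_{t+1}\le V_t-\frac{2\gamma}m\sum_i\Big(\tilde F_i(z_i^{(t)})-\frac{L\gamma^2\|\phi_i\|^2}{(r_i^{(t)})^2}\Big).$$
Now $V_0\le R^2+o(1)$ and $r_i^{(t)}\to1$. Summing over $t$ gives $V_T=O(1)$ and $\frac1m\sum_i\tilde F_i(\hat z_i)\le(8.5+o(1))E_T$.

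It follows that $\omega=O(1)$, so the remainder in Lemma 5 is $O(1/T)=o(\gamma)$. By (3),
$$\frac L{m^2}\sum_{i,j}\|\hat z_i-\hat z_j\|^2=\frac{2L}m\sum_i\|(C\hat z)_i\|^2\le(16+o(1))E_T.$$
As $\tilde F_i$ is nonnegative and $L$-smooth, $\|\nabla\tilde F_i\|^2\le2L\tilde F_i$. Hence $\tilde F_i(\hat z_j)\le2\tilde F_i(\hat z_i)+L\|\hat z_i-\hat z_j\|^2$. Averaging over $i$ and $j$ bounds the error by $(33+o(1))E_T$.

**Lower bound.** Rescale so that $R=1$ and $G=3$. Let $y$ attain $\mathcal M_2$, and set
$$\phi=\frac1mCMy,\qquad\eta=\Big(\frac8{100L\mathcal M_2^2T}\Big)^{1/3},\qquad x=\frac{L\eta}8\phi.$$
Since $\eta\to0$, for large $T$ we have $x\in\mathcal B$, condition (7), and $2K\eta\le1$. Moreover $\bar b=L\eta\mathcal M_2^2/8$, so $\eta^2\bar bT=1/100$.

If $b_i=0$, then $x_i=0$ and we take $\psi_i=0$. Otherwise let $\psi_i$ vanish on $(-\infty,0]$ and have derivative $\min\{1,4s/(\eta b_i)\}$ at $s>0$. The loss (8) then has smoothness constant at most
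$$\frac{4(x_i^2+\eta^2b_i^2)}{\eta b_i}=\frac L2(1+\eta^2\phi_i^2)\le L.$$
By Lemma 18, every admissible output has $q\le0.24+o(1)\le1/2$. For $b_i>0$ we have $\psi_i(s)\ge s-\eta b_i/8$. The error is therefore at least
$$\frac38\eta\bar b=\frac3{800\,\eta T}=\frac3{800}\Big(\frac{12.5\,L\mathcal M_2^2}{T^2}\Big)^{1/3}\ge\frac{E_T}{300}.\qquad∎$$

### C.4 Proof of Proposition 14

By (1), $CH\mathcal L=C(J-\Pi^{-1})\Pi=-C$. Multiplying on the right by $\mathcal L^+$ gives $CHC=-\mathcal L^+$.

The matrices $U_t=\exp(-tm\mathcal L)$, $t\ge0$, are doubly stochastic. Put $y=\mathbf 1_A-\alpha\mathbf 1$. Both $y$ and $U_sy$ lie in $\mathcal B$, so
$$m\int_0^sy^\top U_ty\,dt=y^\top\mathcal L^+(y-U_sy)\le2m^2\mathcal H.$$
We have $y^\top U_ty=\mathbf 1_A^\top U_t\mathbf 1_A-m\alpha^2$, whose derivative is $-m(\mathbf 1_A^\top\mathcal L)U_t\mathbf 1_A$. The positive entries of $\mathbf 1_A^\top\mathcal L$ sum to $Q(A)$, and $U_t\mathbf 1_A\in[0,1]^m$. Hence
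$$y^\top U_ty\ge m\big(\alpha(1-\alpha)-tQ(A)\big).$$
Integrating up to $s=\alpha(1-\alpha)/Q(A)$ proves the bound. ∎

### C.5 Proof of Theorem 15

Kemeny's identity (Kemeny and Snell, 1960; Levene and Loizou, 2002) states that, for every $j$,
$$\sum_i\pi_iH_{ij}=\sum_{k=2}^m\frac1{1-\lambda_k}.$$
Here $\lambda_2,\dots,\lambda_m$ are the eigenvalues of $P$ other than 1, with algebraic multiplicity. Therefore
$$\mathcal H\le\frac1{m^2}\sum_{i,j}H_{ij}\le\frac{m-1}{m\,\delta(1-\lambda)}.$$

For the converse we use a path with restarts, as in the winning-streak and PageRank chains. Let $k=\lfloor m/2\rfloor$ and $A=\{1,\dots,k\}$. Let $\pi_i=\delta$ on $A$, and spread the remaining mass evenly on $A^c$. Then $\min_i\pi_i=\delta$.

Let $Y$ be the column-stochastic matrix that moves $j$ to $j+1$ for $j<k$, and moves every other node to a uniform node of $A^c$. Set
$$\theta=\frac{1-k\delta}{1-k\delta+\delta},\qquad v=\pi-\theta Y\pi,\qquad P_0=\theta Y+v\mathbf 1^\top.$$
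Then $v_1=\delta$, $v_j=(1-\theta)\delta$ for $2\le j\le k$, and $v=0$ on $A^c$. So $P_0$ is column-stochastic and $P_0\pi=\pi$. It is primitive, since every node can move to node 1 and node 1 can reach every node.

On $\mathbf 1^\perp$ we have $P_0=\theta Y$. This restriction is nilpotent, because all columns of $Y^k$ are equal. Hence all nontrivial eigenvalues of $P=\lambda I+(1-\lambda)P_0$ equal $\lambda$. Only node $k$ sends flow out of $A$, so $Q(A)\le\delta(1-\lambda)$. Proposition 14 with $\alpha(1-\alpha)\ge2/9$ completes the proof. ∎

### C.6 Proof of Theorem 16

Let $Q'$ be a circulation on $\mathcal G$, meaning a nonnegative flow whose inflow and outflow agree at each node. Suppose its support is strongly connected on all $m$ nodes, and let $\mathcal L'$ be its Laplacian. Let $\pi'$ be a probability vector such that $\pi_j'$ is at least twice the outflow of $j$. Then $I-\mathcal L'\operatorname{diag}(\pi')^{-1}$ is a lazy mixing matrix with stationary distribution $\pi'$ and flows $Q'$.

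**(i)** For $W$, take $Q'=Q/(2m\pi_{\max})$ and $\pi'=\mathbf 1/m$. For $P'$, take $Q'=Q/4$ and $\pi'=(\pi+\mathbf 1/m)/2$. Proposition 14 gives the stated values of $\mathcal H$.

**(ii)** Fix a root $o$. For each $i\ne o$, choose a closed walk through $o$ and $i$ of length at most $2D$, and send flow $1/(4Dm)$ along it. The total flow is at most $1/2$, so a suitable $\pi'$ exists. Let $P$ be the resulting matrix, with flows $Q$ and Laplacian $\mathcal L$.

Put $\mathcal E(v)=v^\top\mathcal Lv=\frac12\sum_{i\ne j}Q_{ij}(v_i-v_j)^2$. The total variation of $v$ along the $i$-th walk is at least $2|v_i-v_o|$, and the walks have at most $2Dm$ steps in all. For $x\in\mathcal B$, Cauchy–Schwarz gives
$$|x^\top v|\le\sum_i|v_i-v_o|\le\tfrac12\sqrt{2Dm\cdot8Dm\,\mathcal E(v)}=2Dm\sqrt{\mathcal E(v)}.$$
Take $v=\mathcal L^+y$ with $y\in\mathcal B$. Then $\mathcal E(v)=y^\top v\le2Dm\sqrt{\mathcal E(v)}$, so $\sqrt{\mathcal E(v)}\le2Dm$. Hence $|x^\top\mathcal L^+y|\le4D^2m^2$.

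**(iii)** Under $W$, each node receives flow at most $1/m$, so $Q(A)\le k/m$. Proposition 14 with $\alpha(1-\alpha)\ge3/16$ gives $\mathcal H(W)\ge9m/(1024k)\ge m/(114k)$. ∎

### C.7 Verification of Table 2

- **Complete graph.** Here $H=m(J-I)$, so $1/3\le\mathcal H\le1$.
- **Directed ring.** All hitting times are at most $2m$. An arc of $\lfloor m/2\rfloor$ nodes has $Q(A)=1/(2m)$, so Proposition 14 gives the lower bound.
- **Undirected ring.** Here $\mathcal L^+=m(I-P)^+$ is symmetric, so $\mathcal H\le1/(1-\lambda)=\Theta(m^2)$. The eigenvector $y_j=\cos(2\pi j/m)$, with $x=-y$, attains half of this bound.
- **Star and complete binary tree.** Apply Theorem 16(iii) with $k=1$, taking for $A$ half of the leaves or one subtree of the root. For the upper bounds, use $D=2$ and $D=O(\log m)$.
- **Ring with links to node 1.** Stationarity gives $\pi_{j+1}=\pi_j/2$ for $2\le j\le m-2$. The set $A=\{1,\dots,\lfloor m/2\rfloor\}$ therefore has $Q(A)=O(2^{-m/2})$, and Proposition 14 applies. ∎
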